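# Constraints Without Cancellation: Tight Bounds for Adversarial Bandits in Dynamic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

For adversarial bandits with a time-varying constraint, Si Salem (2026) bounds dynamic regret together with a signed violation, in which slack in one round offsets excess in another. We determine how far such guarantees can be strengthened when this cancellation is forbidden. Let $P$ bound the path length of the per-round optimum and $V$ the variation of the costs. For a fixed number of arms, and under a non-degeneracy condition that cannot be dropped, the minimax sum of regret and violation is $\tilde\Theta(\sqrt T+P^{1/3}T^{2/3}+V)$. Our lower bound also shows that keeping the violation at $\tilde O(\sqrt T)$ forces regret $\tilde\Omega(T^{3/4})$, even for $P=1$ and constant costs. The matching policy needs no bound on the variation of the constraints. With two constraints, the problem is unlearnable even when $P=V=0$.

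## 1 Introduction

In a constrained multi-armed bandit (MAB), a learner repeatedly draws an arm $a_t$ from a distribution $x_t$ and observes a cost $f_t(a_t)$ and a constraint value $g_t(a_t)$. Si Salem (2026) lets an adversary choose both sequences and compares the learner with the best feasible distribution of each round. Non-stationarity is measured by the path length $P_T$ of this comparator and the variation $V_T$ of the costs. The stated guarantees are regret $\tilde O(\min\{\sqrt{P_TT},V_T^{1/3}T^{2/3}\})$ and $\mathbb E\sum_tg_t(a_t)=\tilde O(\sqrt T)$.

A signed sum suits a resource that can be stored. It suits a limit on mean latency or interference less well, since a policy can exceed the limit half of the time and still score zero. For such limits one wants to control $\sum_t[g_t(x_t)]_+$. This is difficult because the learner sees only one coordinate of $g_t$, so it does not observe whether its own distribution was feasible.

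Our contributions are as follows.

- We prove a lower bound on the trade-off between regret and cancellation-free violation (Theorem 1). Both $P_T$ and $V_T$ must be sublinear, and both enter at worse rates than in the signed guarantee.
- We give a policy that attains the resulting minimax rate up to logarithms (Theorem 2 and Corollary 1), even if the constraint vector changes by a constant amount in every round.
- We show that a second constraint makes every sublinear guarantee impossible (Proposition 1).

Sections 2 and 3 cover earlier work, the model and the lower bound. Section 4 describes the policy, Section 5 contains the analysis, and Section 6 lists what remains open. Deferred proofs are in the appendix.

| Paper | Violation notion | Regret | Violation |
|---|---|---|---|
| Si Salem (2026), path-length branch | signed | $\sqrt{P_TT}$ | $\sqrt T$ |
| Stradi et al. (2026), static comparator | cancellation-free | $\sqrt T+C\sqrt T$ | $\sqrt T+C$ |
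| This work (the sum is optimal) | cancellation-free | $\sqrt T+P_T^{1/3}T^{2/3}+V_T$ | $\sqrt T+P_T^{1/3}T^{2/3}+V_T$ |

*Table 1: Bandit-feedback guarantees, omitting logarithms and problem constants. $C$ is the total distance of the mean constraint vectors from a fixed vector.*

## 2 Related Work

**Dynamic Comparators and Signed Violation.** Path length goes back to Zinkevich (2003). Besbes et al. (2014) established the $V^{1/3}T^{2/3}$ rate for bandits with drifting means. With adversarial constraints, a comparator that is feasible only on average cannot be matched (Mannor et al., 2009). This motivates competitive ratios (Bernasconi et al., 2024) and the per-round comparator of Si Salem (2026). Both of these works allow cancellation.

**Cancellation-Free Violation.** Rates of $\tilde O(\sqrt T)$ are known for stochastic constraints (Efroni et al., 2020; Stradi et al., 2024), and for adversarial constraints revealed in full (Sinha and Vaze, 2024). Aggarwal (2026) proves a lower bound on regret and hard violation for online learning with noisy constraint values. The closest bandit result is that of Stradi et al. (2026). It allows noise, several constraints and arbitrary costs, but it is vacuous when $C=\Theta(T)$. That already happens for $g_t=c_tg$ with oscillating positive scalars $c_t$. Our bounds do not involve $C$.

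**Techniques.** Our lower bounds use the hidden-arm argument of Auer et al. (2002), rare hidden changes as in Garivier and Moulines (2011), and noise shared across arms as in Gerchinovitz and Lattimore (2016). Our policy keeps the primal step of Si Salem (2026), whose truncated simplex goes back to Herbster and Warmuth (2001). Stradi et al. (2024) switch between two multipliers according to an estimate of a stationary constraint. We switch according to a learned threshold on the *cost*, in the spirit of contextual search (Paes Leme et al., 2022). Last-observed losses, and corrections that create a negative regret term, appear in Wei and Luo (2018).

## 3 Problem Statement

There are $n\ge2$ arms and $T\ge2$ rounds. An oblivious adversary fixes $f_t\in[0,1]^n$ and $g_t\in[-1,1]^n$. We write $\Delta_n$ for the simplex, $e_a$ for its vertices, $f(x)=f\cdot x$, and $[z]_\pm=\max\{\pm z,0\}$.

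**Assumption 1.** For some $\rho\in(0,1]$, a point $x^\circ\in\Delta_n$ satisfies $g_t(x^\circ)\le-\rho$ for all $t$.

**Policies.** A policy computes $x_t\in\Delta_n$ from its past observations and a private random seed. It draws $a_t\sim x_t$ and observes $f_t(a_t)$ and $g_t(a_t)$.

**Optimal Comparator Sequence.** Let $v_t=\min\{f_t(x):x\in\Delta_n,\ g_t(x)\le0\}$. An instance comes with basic optimal solutions $x_t^\star$, each of which has at most two nonzero coordinates. In all our lower bounds the optimum is unique in every round.

**Performance Metrics.** Put $r_t=f_t(x_t)-v_t$ and $h_t=[g_t(x_t)]_+$, and define
$$
\mathfrak R_T=\mathbb E\sum_t r_t,\qquad \mathfrak R_T^+=\mathbb E\sum_t[r_t]_+,\qquad \mathfrak V_T^+=\mathbb E\sum_t h_t .
$$
As in Stradi et al. (2026), the positive part is applied to $g_t(x_t)$. Applied to $g_t(a_t)$, it could give even the comparator linear violation.

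**Regularity Assumptions.** Let
$$
P_T=\sum_{t<T}\|x^\star_{t+1}-x^\star_t\|_1,\quad V_T=\sum_{t<T}\|f_{t+1}-f_t\|_\infty,\quad \bar V_T=\sum_{t<T}\|f_{t+1}-f_t\|_1\le nV_T .
$$
A *multiplier* for round $t$ is a number $\lambda\ge0$ with $f_t(a)+\lambda g_t(a)\ge v_t$ for all $a$. One exists by linear programming duality. Evaluating at $x^\circ$ shows that every multiplier is at most $1/\rho$.

**Definition 1.** Fix $\kappa\in(0,1/2]$. A round is *priced* if it has a multiplier of at least $\kappa$. It is *separated* if it is not priced and its two smallest costs differ by at least $2\kappa$. Otherwise it is *degenerate*. Let $D_T$ count the degenerate rounds.

Thus a round is degenerate only if the cheapest arms are nearly tied and the constraint is also nearly free. Let $\mathcal C(P,V)$ be the class of instances satisfying Assumption 1 with $D_T=0$, $P_T\le P$ and $V_T\le V$.

**Remark.** The variation branch stated by Si Salem (2026) needs a further hypothesis even for signed violation. Take $f_t=(0,0,1)$ and draw each $g_t$ independently and uniformly from $\{(0,1,-1),(1,0,-1)\}$. Then $V_T=0$ and $v_t=0$, yet every policy has $\mathbb E[g_t(x_t)+\frac32r_t]=\frac12$. We therefore compare with the path-length branch. Our proofs use neither.

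**Fundamental Limits.** Below, $c$ denotes a positive absolute constant that may change between occurrences.

**Theorem 1.** *Let $T\ge n\ge5$, $\rho\le1/3$, $\kappa\le1/8$, $P,V\in[0,T]$ and $0<R\le T/1120$. If a policy has $\mathfrak R_T\le R$ on every instance of $\mathcal C(P,V)$, then on some instance of that class*
$$
\mathfrak V_T^+\ \ge\ c\,\min\left\{T,\ \sqrt{n(1+P)T}+\min\Big\{P^{1/3}T^{2/3},\frac{PT^2}{R^2}\Big\}+\frac V\kappa\right\}.
$$

The first term rules out a sublinear violation bound that is independent of the drift. The second shows that violation $\tilde O(\sqrt T)$ forces regret $\tilde\Omega(T^{3/4})$ on $\mathcal C(1,0)$. The third shows that non-degeneracy cannot be dropped: taking $\kappa\le V/T$ gives linear violation with $P=0$ and arbitrarily small $V>0$.

## 4 `TDOMD` Policy

### 4.1 Costs as a Proxy for Feasibility

In a priced round, $r_t+\lambda g_t(x_t)\ge0$ for some $\lambda\in[\kappa,1/\rho]$. Hence
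$$
[g_t(x_t)]_-\le[r_t]_+/\kappa,\qquad [r_t]_-\le[g_t(x_t)]_+/\rho. \tag{1}
$$
Set $\Lambda=2/\rho$. Suppose we weighted the constraint by $\Lambda$ when $r_t<0$ and by $\kappa/2$ otherwise. By (1), the resulting Lagrangian would control both $|r_t|$ and $h_t$ in each round.

This rule compares the cost of $x_t$ with that of $x_t^\star$, and it requires no estimate of $g_t$. We learn it with one dual expert for each guess of $x_t^\star$. Let $\mathcal U\subset\Delta_n$ consist of the points with at most two nonzero coordinates, all multiples of $1/T$. Then $|\mathcal U|\le n^2T$.

Two corrections are needed. First, the experts only know the last observed costs $\phi_t$. We give the primal learner a bonus proportional to the error
$$
d_t(a)=|f_t(a)-\phi_t(a)|,
$$
which pays for stale costs on the comparator's arms. Second, a vertex expert can lose heavily by recommending $\Lambda$ while the constraint is slack. A flag $\chi_t(a)$ mutes it until an apparently cheaper arm is observed.

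### 4.2 Entropic Instantiation

For $p\in\Delta_N$ and $\ell\in\mathbb R_{\ge0}^N$, let $\operatorname{Step}(p,\ell)$ be the relative-entropy projection of $(p_ie^{-\ell_i})_i$ onto $\{p'\in\Delta_N:\min_ip'_i\ge1/(NT)\}$. Given a bound $P\ge P_T$, set
$$
\iota=\log(nT),\quad W=\frac\Lambda\kappa,\quad \varepsilon=\max\Big\{\frac2T,\Big(\frac{P\iota}T\Big)^{1/3}\Big\},\quad S=1+\frac P\varepsilon,\quad \eta=\sqrt{\frac{(1+P)\iota}{nT}},\quad \mu=\sqrt{\frac{S\iota}T}.
$$
Note that $W\ge2\Lambda\ge4$.

**Algorithm 1 (`TDOMD`: Threshold-Dual Online Mirror Descent).** Start with $x_1$ uniform on the arms, $q_1$ uniform on $\mathcal U$, $\phi_1\equiv0$ and $\chi_1\equiv1$. In round $t$:

1. Call $u\in\mathcal U$ *muted* if $u=e_a$ and $\chi_t(a)=0$. Set $\lambda_t^u=\Lambda$ if $u$ is not muted and $\phi_t(x_t)<\phi_t(u)$. Otherwise set $\lambda_t^u=\kappa/2$.
2. Set $\lambda_t=\sum_uq_t(u)\lambda_t^u$. Draw $a_t\sim x_t$ and observe $f_t(a_t),g_t(a_t)$.
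3. Set $x_{t+1}=\operatorname{Step}\big(x_t,\eta\,\ell_t(a_t)e_{a_t}/x_{t,a_t}\big)$, where
$$
\ell_t(a)=\frac{f_t(a)+\lambda_tg_t(a)-2Wd_t(a)+\Lambda+2W}{4W}\in[0,1].
$$
4. Set $q_{t+1}=\operatorname{Step}(q_t,\mu m_t)$, where $m_t(u)=\frac12\big(1-\lambda_t^ug_t(a_t)/\Lambda\big)\in[0,1]$.
5. If $g_t(a_t)<-2\varepsilon$, set $\chi_{t+1}(a_t)=0$. For each $a\ne a_t$ with $f_t(a_t)<\phi_t(a)$, set $\chi_{t+1}(a)=1$.
6. Set $\phi_{t+1}(a_t)=f_t(a_t)$. All other entries of $\chi$ and $\phi$ are unchanged.

**Theorem 2.** *Under Assumption 1, if $P_T\le P$, then Algorithm 1 satisfies*
$$
\mathbb E\sum_t|r_t|+\kappa\,\mathfrak V_T^+=O\left(\frac1{\rho\kappa}\Big(\sqrt{n(1+P)T\iota}+(P\iota)^{1/3}T^{2/3}+\bar V_T+D_T\Big)\right),
$$
*with an absolute implied constant.*

The policy needs to know neither $\bar V_T$ nor $D_T$.

**Corollary 1.** *Fix $n\ge5$, $\rho\le1/3$ and $\kappa\le1/8$. For $T\ge n$ and $P,V\in[0,T]$,*
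$$
\inf_{\text{policies}}\ \sup_{\mathcal C(P,V)}\big(\mathfrak R_T^++\mathfrak V_T^+\big)=\tilde\Theta\big(\sqrt T+P^{1/3}T^{2/3}+V\big).
$$
*If the budget $V$ is imposed on $\bar V_T$ instead, the rate is $\tilde\Theta\big(\min\{T,\sqrt{n(1+P)T}+P^{1/3}T^{2/3}+V\}\big)$, uniformly in $n$.*

## 5 Formal Analysis

### 5.1 Supporting Lemmas

Lemmas 1–3 assume the ranges of $n,T,\rho,\kappa,P,V$ in Theorem 1. Their proofs are in Appendix B.

**Lemma 1.** *If $\mathfrak R_T\le T/100$ throughout $\mathcal C(P,0)$, then $\mathfrak V_T^+\ge c\min\{T,\sqrt{n(1+P)T}\}$ on some instance of that class.*

*Proof sketch.* In each block the optimum mixes a safe arm with a hidden cheap arm. The other cheap arms have rare constraint spikes, masked by a common random scale. A small safety margin does not absorb these spikes.

**Lemma 2.** *Let $0<\theta\le1/7$ and $P\ge2\theta$. If $\mathfrak R_T\le\theta T/160$ throughout $\mathcal C(P,0)$, then $\mathfrak V_T^+\ge c\min\{\theta T,P/\theta^2\}$ on some instance of that class.*

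*Proof sketch.* The optimal support is fixed, but its weights occasionally shift by about $\theta$. A random scale hides each shift for about $\theta^{-2}$ rounds and adds nothing to the path length.

**Lemma 3.** *Let $V\ge32\kappa$. If $\mathfrak R_T\le T/100$ throughout $\mathcal C(0,V)$, then $\mathfrak V_T^+\ge c\min\{T,V/\kappa\}$ on some instance of that class.*

*Proof sketch.* Three arms have identical observation laws, but only one cancels the constraint value of arm 1. Cost changes of order $\kappa$ make this pair uniquely optimal without revealing it.

For the upper bound we may assume $\varepsilon<1$, since otherwise Theorem 2 is trivial. Split the horizon into *segments*, starting a new one whenever $x_t^\star$ is more than $\varepsilon$ in $\ell_1$ from the first comparator of the current segment. There are at most $S$ segments.

In a separated round, $x_t^\star$ is the vertex of the cheapest arm (Appendix A.1). If a segment contains separated rounds, their optima are within $2\varepsilon<2$ of each other and so coincide. Let $u_t$ be that vertex throughout the segment. In any other segment, let $u_t$ be a fixed non-vertex point of $\mathcal U$ within $2/T$ of the first comparator. The sequence $(u_t)$ is deterministic, and $\|u_t-x_t^\star\|_1\le2\varepsilon$.

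Define
$$
\mathcal E_t=\tfrac12(|r_t|+\kappa h_t),\qquad Q_t=r_t+\lambda_t^{u_t}g_t(x_t)-\tfrac\kappa2g_t(x_t^\star),\qquad \delta_t=d_t(x_t)+d_t(x_t^\star)+\varepsilon .
$$
If $u_t=e_a$, let $\sigma_t$ be the probability, given the past, that $\chi_{t+1}(a)\ne\chi_t(a)$. Otherwise let $\sigma_t=0$. Lemmas 4–6 are proved in Appendix C.

**Lemma 4.** $\displaystyle \mathbb E\sum_tQ_t\le10W\sqrt{n(1+P)T\iota}+11\Lambda\sqrt{ST\iota}+2W\,\mathbb E\sum_t\big(d_t(x_t)-d_t(x_t^\star)\big).$

*Proof sketch.* Add the primal regret against $(x_t^\star)$ to the dual regret against $(u_t)$.

**Lemma 5.** *In every round, $\mathcal E_t\le Q_t+2W\delta_t+\Lambda\sigma_t+2\Lambda\mathbf 1\{t\text{ is degenerate}\}$.*

*Proof sketch.* Correct advice from $u_t$ gives $\mathcal E_t\le Q_t$. Incorrect advice is charged to the approximation error $\delta_t$ or to a change of flag.

**Lemma 6.** $\mathbb E\sum_td_t(x_t)\le\sqrt{nT}+\bar V_T$ *and* $\mathbb E\sum_t\sigma_t\le2S+2D_T+\bar V_T/\kappa$.

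*Proof sketch.* Both sums are charged to cost variation over disjoint intervals.

### 5.2 Proof of Theorem 1

It suffices to obtain the three terms separately. Lemma 1 gives the first. Lemma 3 gives the third, unless $V/\kappa<32$, in which case Lemma 1 covers it.

For the second, take $\theta=\max\{(P/T)^{1/3}/7,\ 160R/T\}\le1/7$. Then
$$
\frac P{\theta^2}=\min\Big\{49P^{1/3}T^{2/3},\frac{PT^2}{(160R)^2}\Big\},\qquad \frac P{\theta^2}\le343\,\theta T .
$$
If $P\ge2\theta$, Lemma 2 gives $\mathfrak V_T^+\ge cP/\theta^2$. Otherwise $P/\theta^2\le\min\{2/\theta,343\theta T\}\le\sqrt{686T}$, which Lemma 1 covers. ∎

### 5.3 Proofs of Theorem 2 and Corollary 1

Sum Lemma 5 over $t$ and apply Lemma 4. The terms $d_t(x_t^\star)$ cancel. Lemma 6 then gives
$$
\mathbb E\sum_t\mathcal E_t\le10W\sqrt{n(1+P)T\iota}+11\Lambda\sqrt{ST\iota}+4W(\sqrt{nT}+\bar V_T)+2W\varepsilon T+\Lambda\Big(2S+4D_T+\frac{\bar V_T}\kappa\Big).
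$$
Put $B=(P\iota)^{1/3}T^{2/3}$, which is less than $T$ because $\varepsilon<1$. We have $\varepsilon T\le2+B$ and $PT\iota/\varepsilon\le B^2$. Hence $\sqrt{ST\iota}\le\sqrt{T\iota}+B$ and $S\le1+B$. This proves Theorem 2.

The upper bounds in Corollary 1 follow, using $\sqrt{PT}\le P^{1/3}T^{2/3}$ for $P\le T$.

For the lower bounds, let $M$ be a policy's worst-case value of $\mathfrak R_T^++\mathfrak V_T^+$. It is positive by Lemma 1. If $M>T/1120$ we are done. Otherwise apply Theorem 1 with $R=M$, and note that $M\ge c\min\{P^{1/3}T^{2/3},PT^2/M^2\}$ implies $M\ge cP^{1/3}T^{2/3}$. At most four arms change cost in our constructions, so $\bar V_T\le4V_T$ there. This gives the statement for $\bar V_T$. ∎

### 5.4 Two Constraints

With two constraints, the comparator must satisfy both, and $h_t$ is the larger of the two positive parts.

**Proposition 1.** *There is a family of five-arm instances with two constraints on which every policy has worst-case $\mathfrak R_T^++\mathfrak V_T^+\ge T/12$. Each instance has constant costs, a constant unique optimum, Slater margin $1/3$, and a pair of multipliers in $[1/2,3/2]$ in every round.*

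The proof is in Appendix D.

## 6 Conclusion

Signed violation can be strengthened to cancellation-free violation without restricting how much the constraint varies. The resulting rate is $\tilde\Theta(\sqrt T+P^{1/3}T^{2/3}+V)$, and it depends on there being a single constraint.

Three questions remain open. We have not matched the term $PT^2/R^2$ for regret budgets above the minimax rate. Our bounds do not match in $\rho$ and $\kappa$. Finally, our policy takes $P$, $\rho$ and $\kappa$ as inputs, and we do not know whether it must.

# Technical Appendix

## A Standard Preliminaries

### A.1 Optimality Certificates

Suppose that, for some $\lambda>0$, exactly two arms minimize $f+\lambda g$, and that their constraint values have opposite signs. Let $x^\star$ be their mixture with $g(x^\star)=0$. Every feasible $x$ satisfies
$$
f(x)\ge f(x)+\lambda g(x)\ge f(x^\star),
$$
with equality throughout only at $x^\star$. So $x^\star$ is the unique optimum and $\lambda$ is a multiplier.

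In a separated round with cheapest arm $a$, take a multiplier $\lambda<\kappa$. For $b\ne a$ we have $f_t(b)+\lambda g_t(b)>f_t(a)+\lambda g_t(a)\ge v_t$. Since $f_t(x_t^\star)+\lambda g_t(x_t^\star)\le v_t$, it follows that $x_t^\star=e_a$.

### A.2 Entropic Steps with a Drifting Comparator

**Lemma 7.** *Let $p_1\in\Delta_N$ be uniform and $p_{t+1}=\operatorname{Step}(p_t,\eta\ell_t)$, with $\ell_t\ge0$. Let $z_t\in\Delta_N$ have $\ell_1$ path length at most $\Pi$, and put $z_t'=(1-1/T)z_t+\mathbf 1/(NT)$. Then*
$$
\sum_t\ell_t\cdot(p_t-z_t')\le\frac{(1+\Pi)\log(NT)}\eta+\frac\eta2\sum_{t,i}p_{t,i}\ell_{t,i}^2 .
$$

*Proof.* Let $y_i=p_{t,i}e^{-\eta\ell_{t,i}}$, and let $\mathrm{KL}$ denote the Bregman divergence of negative entropy. The three-point identity gives
$$
\eta\ell_t\cdot(p_t-z_t')=\mathrm{KL}(z_t',p_t)-\mathrm{KL}(z_t',y)+\mathrm{KL}(p_t,y).
$$
The projection satisfies $\mathrm{KL}(z_t',y)\ge\mathrm{KL}(z_t',p_{t+1})$. Also $\mathrm{KL}(p_t,y)\le\frac{\eta^2}2\sum_ip_{t,i}\ell_{t,i}^2$, because $e^{-s}-1+s\le s^2/2$ for $s\ge0$. The remaining differences sum to $\sum_tz_t'\cdot(\log p_{t+1}-\log p_t)$. Since $\log p_{t,i}\in[-\log(NT),0]$, summation by parts bounds this by $\log N+\Pi\log(NT)$. ∎

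### A.3 A Testing Bound

Write $d_H(\nu,\nu')^2=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$.

**Lemma 8.** *Consider two random instances that have the same law before a given block of rounds. In each, let the rounds of the block be i.i.d. and independent of earlier rounds. Suppose the observation laws in the block agree for all arms except $j$, where they are $\nu$ and $\nu'$. Let $N_j$ count the pulls of $j$ in the block. For each $t$ in the block and each integer $N\ge1$, the two laws of $x_t$ are within total variation distance*
$$
\sqrt N\,d_H(\nu,\nu')+\Pr(N_j>N),
$$
*where the probability refers to the first instance.*

*Proof.* Only one arm is observed per round. We may therefore generate the block's observations from independent stacks of samples, one for each arm. Hellinger affinity is multiplicative, so the first $N$ samples of arm $j$ have total variation distance at most
$$
\sqrt{1-(1-d_H^2/2)^{2N}}\le\sqrt N\,d_H.
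$$
Couple these samples optimally, and share the other stacks, the earlier rounds and the policy's randomness. The two runs agree unless the coupling fails or $N_j>N$. ∎

Let $\psi(z)=\sqrt2\sin(\pi z)\mathbf 1_{[0,1]}(z)$, and let $Z,Z_1,Z_2,\dots$ be i.i.d. with density $\psi^2$. Since $\psi$ is absolutely continuous on $\mathbb R$,
$$
d_H(Z,Z+\theta)=\|\psi-\psi(\cdot-\theta)\|_2\le\theta\|\psi'\|_2=\pi\theta. \tag{2}
$$

## B Lower Bounds

Each proof draws an instance before play begins, and every realization lies in the stated class. Expectations include this draw. We write $\bar R=\mathbb E\sum_tr_t$ and $\bar H=\mathbb E\sum_th_t$. The assumed regret bound applies to $\bar R$, and some realization has $\mathfrak V_T^+\ge\bar H$. Blocks extending beyond $T$ are truncated.

### B.1 Proof of Lemma 1

**Construction.** Put
$$
k=n-1,\qquad L=\max\Big\{k,\Big\lceil \frac T{1+\lfloor P\rfloor}\Big\rceil\Big\},\qquad N=\Big\lceil\frac{24L}k\Big\rceil,\qquad\theta=\frac1{101\sqrt N}.
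$$
Arms $1,\dots,k$ cost $0$, and arm $n$ costs $1$. For each block of $L$ rounds, draw $j\in\{1,\dots,k\}$ uniformly and independently. Independently in each round, let $Y_t=\min\{Z_t,1-Z_t\}$ with probability $\theta$, and $Y_t=Z_t$ otherwise. Set
$$
g_t(j)=e^{-Z_t-\theta},\qquad g_t(n)=-e^{-Z_t-\theta},\qquad g_t(a)=e^{-Y_t}\quad(a\ne j,n).
$$

Then $g_t(n)\le-1/3$, and $g_t(a)>g_t(j)$ for $a\ne j,n$. By A.1, the unique optimum is $(e_j+e_n)/2$, with multiplier $1/(2g_t(j))\ge1/2$. There are at most $\lfloor P\rfloor$ changes, each of length at most $1$. So the instance lies in $\mathcal C(P,0)$.

**The hidden arm is not identified.** Fix a round $t$. Let $\mathbb E_0$ refer to the instance in which all $k$ cheap arms have constraint value $e^{-Y_s}$ throughout the block of $t$. The density of $Y_t$ is $(1+\theta)\psi^2$ below $1/2$ and $(1-\theta)\psi^2$ above it. With (2), this gives $d_H(Y_t,Z+\theta)\le(1+\pi)\theta$.

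By Lemma 8 and Markov's inequality, the total variation distance between the reference law of $x_t$ and its law given $j$ is, on average over $j$, at most
$$
\frac{1+\pi}{101}+\frac L{kN}\le\frac1{12}.
$$
Put $y=1-x_{t,n}$ and $b=y-x_{t,j}$, so that $r_t=\frac12-y$. Applying the last bound twice,
$$
\mathbb Eb\ge\tfrac12\mathbb E_0y-\tfrac1{12}\ge\tfrac12\mathbb Ey-\tfrac18=\tfrac18-\tfrac12\mathbb Er_t .
$$

**Violation.** The event $\{Z_t\ge3/4,\ Y_t=1-Z_t\}$ is independent of $(x_t,j)$ and has probability $\theta(\frac14-\frac1{2\pi})\ge\theta/12$. On this event, $g_t(a)\ge1.6\,g_t(j)$ for $a\ne j,n$, so $g_t(x_t)\ge g_t(j)(0.6b-2r_t)$. Since $g_t(j)\ge1/3$,
$$
\mathbb Eh_t\ge\frac\theta{36}\mathbb E[0.6b-2r_t]_+\ge\frac\theta{36}\big(0.075-2.3\,\mathbb Er_t\big).
$$
Summing and using $\bar R\le T/100$ gives $\bar H\ge\theta T/720$. Finally, $N\le25L/k$ and $L\le\max\{k,4T/(1+P)\}$. Hence $\theta\ge c\min\{1,\sqrt{n(1+P)/T}\}$. ∎

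### B.2 Proof of Lemma 2

**Construction.** Put $L=\lfloor1/(49\theta^2)\rfloor\ge1/(98\theta^2)$ and $K=\lceil2\theta T/(LP)\rceil$. Divide time into phases of $K$ blocks, each block having $L$ rounds. Independently for each phase, with probability $1/2$, mark one uniformly chosen block as *tight*.

Arm 1 costs $0$ and all other arms cost $1$. Set $g_t(2)=-e^{-Z_t}\le-1/3$, set $g_t(a)=1$ for $a\ge3$, and let
$$
g_t(1)=\begin{cases}e^{-Z_t}&\text{in a tight block},\\ e^{-Z_t-\theta}&\text{otherwise}.\end{cases}
$$

By A.1, the unique optimum mixes arms 1 and 2, with multiplier $1/(g_t(1)-g_t(2))\ge1/2$. Its weight $p_t$ on arm 1 is $\frac12$ in tight blocks and $\frac12+2w$ otherwise, where
$$
w=\tfrac14\tanh(\theta/2)\in[\theta/10,\theta/8].
$$
Each tight block adds at most $8w\le\theta$ to the path length. Hence $P_T\le\theta(T/(KL)+1)\le P$.

**Violation.** We have $r_t=p_t-x_{t,1}$ and $g_t(x_t)\ge(g_t(1)-g_t(2))(x_{t,1}-p_t)$. The first factor exceeds $1/2$, so
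$$
2h_t\ge[x_{t,1}-p_t]_+,\qquad r_t+2h_t\ge[p_t-x_{t,1}]_+ . \tag{3}
$$

Let $\alpha_t$ be the probability that $x_{t,1}\ge\frac12+w$, given that the phase of $t$ has no tight block. Apply Lemma 8 with $N=L$, together with (2). Since $\pi\theta\sqrt L<1/2$, the same event has probability at least $\alpha_t-\frac12$ given that the block of $t$ is tight. The two conditioning events have probabilities $1/2$ and $1/(2K)$. Therefore (3) yields
$$
\bar R+2\bar H\ge\frac w2\sum_t(1-\alpha_t),\qquad 2\bar H\ge\frac w{2K}\sum_t\Big(\alpha_t-\frac12\Big).
$$

If $\sum_t\alpha_t\le3T/4$, the first inequality and $\bar R\le\theta T/160$ give $\bar H\ge\theta T/320$. Otherwise the second gives
$$
\bar H\ge\frac{\theta T}{160K}\ge\frac1{160}\min\Big\{\frac{\theta T}2,\frac{LP}4\Big\}.
$$
The bound $L\ge1/(98\theta^2)$ completes the proof. ∎

### B.3 Proof of Lemma 3

**Construction.** Put $K=\max\{2,\lceil16\kappa T/V\rceil\}$. Independently for each block of $K$ rounds, with probability $1/2$, mark one uniformly chosen round. Let $s_t=1$ in marked rounds and $s_t=1/T$ otherwise. Draw $j\in\{2,3,4\}$ uniformly, once for the whole horizon, and draw independent uniform signs $\xi_t$. With $s=s_t$, $\xi=\xi_t$ and $\lambda=(2-\xi)\kappa\ge\kappa$, round $t$ is as follows.

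| Arm | $f_t$ | $g_t$ | $f_t+\lambda g_t$ |
|---|---|---|---|
| $1$ | $\frac12-2\kappa s+2\kappa\xi s$ | $-\xi s$ | $\frac12-\kappa s$ |
| $j$ | $\frac12-2\kappa\xi s$ | $\xi s$ | $\frac12-\kappa s$ |
| $\{2,3,4\}\setminus\{j\}$ | $\frac12+2\kappa\xi s$ | $-\xi s$ | $\frac12+\kappa s$ |
| $5,\dots,n$ | $1$ | $-\frac13$ | at least $\frac78$ |

The costs lie in $[0,1]$ because $\kappa\le1/8$. By A.1, every round is priced and has the unique optimum $(e_1+e_j)/2$. Each $f_t$ is within $4\kappa s_t$ of a fixed vector in $\ell_\infty$, so
$$
V_T\le8\kappa\sum_ts_t\le8\kappa(T/K+2)\le V.
$$

**The hidden arm is not identified.** Given the scales, the observation law of each arm does not depend on $j$, because $\xi_t$ is symmetric. So the scales and $x_t$ are jointly independent of $j$.

Let $w_t=\sum_{a\ge5}x_{t,a}$. Let $\omega_t$ be its expectation given that the block of $t$ has no marked round. This is also its expectation given that $t$ itself is marked, since the past has the same law in both cases.

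**Violation.** Averaging over $\xi_t$, and using $\mathbb Es_t\le1/(2K)+1/T\le1/2$, gives
$$
\mathbb Er_t\ge\tfrac12\mathbb Ew_t-\kappa\,\mathbb Es_t\ge\tfrac14\omega_t-\tfrac1{16}.
$$
Hence $\bar R\le T/100$ implies $\sum_t\omega_t\le0.29\,T$.

With probability $1/(4K)$, round $t$ is marked and $\xi_t=-1$. In that case $g_t(x_t)=(1-w_t)-2x_{t,j}-w_t/3$, whose average over $j$ is at least $(1-2w_t)/3$. Therefore
$$
\bar H\ge\frac1{12K}\sum_t(1-2\omega_t)\ge\frac T{30K}\ge c\min\{T,V/\kappa\}.\qquad∎
$$

## C Bounds for the Primal-Dual Analysis

### C.1 Proof of Lemma 4

The vector $\ell_t\in[0,1]^n$ is determined before $a_t$ is drawn. Its importance-weighted estimate $\hat\ell_t$ is conditionally unbiased, and $\mathbb E\sum_ax_{t,a}\hat\ell_{t,a}^2\le n$.

Apply Lemma 7 with $z_t=x_t^\star$ and take expectations. Replacing $z_t'$ by $z_t$ costs at most $1$ in total. Multiplying by $4W$ gives
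$$
\mathbb E\sum_t\Big(r_t+\lambda_tg_t(x_t)-\lambda_tg_t(x_t^\star)-2Wd_t(x_t)+2Wd_t(x_t^\star)\Big)\le10W\sqrt{n(1+P)T\iota}.
$$

Next apply Lemma 7 to $(q_t)$, with the point masses at $u_t$ as comparators. Here $1+\Pi\le2S$ and $\log(|\mathcal U|T)\le2\iota$, so
$$
\frac1{2\Lambda}\sum_t(\lambda_t^{u_t}-\lambda_t)g_t(a_t)\le\frac{4S\iota}\mu+\frac{\mu T}2+1\le5.5\sqrt{ST\iota}.
$$
Both multipliers are determined before $a_t$ is drawn, so $g_t(a_t)$ may be replaced by $g_t(x_t)$ in expectation. Multiply by $2\Lambda$ and add the two bounds. The claim follows because $\lambda_t\ge\kappa/2$ and $g_t(x_t^\star)\le0$. ∎

### C.2 Proof of Lemma 5

Drop the index $t$, and write $G=g(x)$ and $\hat r=\phi(x)-\phi(u)$. Since $\phi\in[0,1]^n$ and $\|u-x^\star\|_1\le2\varepsilon$, we have $|\phi(u)-\phi(x^\star)|\le\varepsilon$. Hence $|r-\hat r|\le\delta$. In particular,
$$
\lambda^u=\Lambda\quad\Longrightarrow\quad r\le\delta. \tag{4}
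$$

**Degenerate rounds.** Here $\mathcal E\le1$ and $Q\ge-1-\Lambda$, so $\mathcal E-Q\le2\Lambda$.

**Priced rounds.** A positive multiplier forces $g(x^\star)=0$, so $Q=r+\lambda^uG$. We use (1) in four cases.

1. If $r\ge0$ and $\lambda^u=\kappa/2$, then $Q\ge r+\frac\kappa2[G]_+-\frac r2=\mathcal E$.
2. If $r<0$ and $\lambda^u=\Lambda$, then $G\ge\rho|r|$. So $Q\ge\frac{|r|}2+\frac G{2\rho}\ge\mathcal E$.
3. If $r\ge0$ and $\lambda^u=\Lambda$, then $Q\ge r+\frac\kappa2[G]_+-Wr\ge\mathcal E-W\delta$, by (4).
4. If $r<0$ and $\lambda^u=\kappa/2$, then $G>0$ and $\mathcal E-Q=\frac32|r|$. It suffices to show $|r|\le\delta+\sigma$.

In case 4, if $\hat r\ge0$ then $|r|\le\delta$. Otherwise $u=e_a$ is muted, and $\sigma=\sum_{b\ne a}x_b\mathbf 1\{f(b)<\phi(a)\}$. Then
$$
|r|\le\sum_bx_b\big(\phi(a)-f(b)\big)+d(x^\star)+\varepsilon\le x_ad(a)+\sigma+d(x^\star)+\varepsilon\le\delta+\sigma .
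$$

**Separated rounds.** Here $u=x^\star=e_a$ and $g(a)\le0$. The cost gap gives $r\ge2\kappa(1-x_a)$, so $|G-g(a)|\le2(1-x_a)\le r/\kappa$. Consequently
$$
r+\tfrac\kappa2(G-g(a))\ge\tfrac r2+\tfrac\kappa2[G-g(a)]_+\ge\mathcal E .
$$
This settles the case $\lambda^u=\kappa/2$.

If $\lambda^u=\Lambda$, the same display gives $Q\ge\mathcal E-\Lambda[G]_-$. Now $\chi(a)=1$, so $\sigma=x_a\mathbf 1\{g(a)<-2\varepsilon\}$. By (4),
$$
[G]_-\le x_a[g(a)]_-+(1-x_a)\le\sigma+2\varepsilon+\frac\delta{2\kappa}.
$$
Since $\varepsilon\le\delta$ and $2\Lambda\le W$, we obtain $\mathcal E-Q\le\Lambda\sigma+2W\delta$. ∎

### C.3 Proof of Lemma 6

At the first pull of an arm, $d_t(a_t)\le1$. At each later pull, it is at most that arm's cost variation since its previous pull. Hence $\sum_td_t(a_t)\le\min\{n,T\}+\bar V_T$. Taking expectations gives the first claim.

For the second, fix a segment with $u_t=e_a$ and count the changes of $\chi(a)$ during it. Pair each change from $1$ to $0$, in a round $s$, with the next change from $0$ to $1$, in a round $s'>s$ of the same segment. At most two changes per segment remain unpaired.

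Round $s$ is not priced, because in a priced round $|g_s(a)|=|g_s(e_a-x_s^\star)|\le2\varepsilon$. Over all segments, at most $D_T$ pairs begin in a degenerate round.

Suppose that $s$ is separated, and let $b=a_{s'}\ne a$. Arm $a$ was pulled in round $s$, so $\phi_{s'}(a)=f_\tau(a)$ for some $s\le\tau<s'$. The change in round $s'$ means that $f_{s'}(b)<f_\tau(a)$. Thus
$$
2\kappa\le f_s(b)-f_s(a)<\big(f_s(b)-f_{s'}(b)\big)+\big(f_\tau(a)-f_s(a)\big)\le\sum_{t=s}^{s'-1}\|f_{t+1}-f_t\|_1 .
$$
These intervals are disjoint over all pairs and segments, so there are at most $\bar V_T/(2\kappa)$ such pairs. The total number of counted changes is therefore at most $2S+2D_T+\bar V_T/\kappa$. Its expectation is $\mathbb E\sum_t\sigma_t$. ∎

## D Proof of Proposition 1

Draw $j\in\{2,3,4\}$ uniformly, and draw independent uniform signs $\xi_t$. With $\xi=\xi_t$, define two constraints $g^\pm_t$ by the table below, and put $\lambda^\pm=1\mp\xi/2$.

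| Arm | $f$ | $g_t^\pm$ | $f+\lambda^+g_t^++\lambda^-g_t^-$ |
|---|---|---|---|
| $1$ | $1/2$ | $(-1\mp\xi)/4$ | $1/4$ |
| $j$ | $0$ | $(1\pm\xi)/4$ | $1/4$ |
| $\{2,3,4\}\setminus\{j\}$ | $0$ | $(1\mp\xi)/4$ | $3/4$ |
| $5$ | $1$ | $-1/3$ | $1/3$ |

The point $(e_1+e_j)/2$ is feasible and costs $1/4$. By the last column it is optimal, and every optimum is supported on $\{1,j\}$. The cost then fixes the weights, so the optimum is unique. The observation law of each arm does not depend on $j$, so $x_t$ is independent of $j$.

Let $y=x_{t,2}+x_{t,3}+x_{t,4}$. Since $\lambda^++\lambda^-=2$, the last column gives $r_t+2h_t\ge\frac12(y-x_{t,j})$. Averaging over $j$,
$$
\mathbb E(r_t+2h_t)\ge\tfrac13\mathbb Ey.
$$
The costs give $r_t\ge\frac14-\frac y2$. Adding $2/3$ of this inequality yields $\frac53\mathbb Er_t+2\mathbb Eh_t\ge\frac16$. Summing over $t$ shows that $\mathfrak R_T^++\mathfrak V_T^+\ge T/12$ on some realization. ∎
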